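# A NOTE ON THE COST OF TUNING FIXED-SHARE AT A SINGLE TRIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousquet [1] showed that, summed over all trials, tuning the parameter $\alpha$ of FIXED-SHARE costs no more than estimating a Bernoulli parameter. We ask whether this also holds for each trial taken alone, where the Bernoulli cost is of order $1/t$. Suppose that the $n$ experts predict with fixed, known distributions and that the outcomes are drawn from the shifting model with an unknown $\alpha\le 1-1/n$. We show that the minimax expected excess log loss after $t$ trials, in the worst case over the experts, is of order $\min\{1,(\ln n)/t\}$. No lower bound on $\alpha$ and no separation between the experts is needed. For fixed $n$ this is the Bernoulli rate, and it removes a factor $\ln t$ from the known bound. We also show that, already for two experts, Bayesian tuning with a non-degenerate prior chosen in advance misses this rate. The uniform and Dirichlet priors miss it by a factor of order at least $\ln t$.

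## 1. SETTING

We work with the probabilistic model behind the FIXED-SHARE algorithm of Herbster and Warmuth [7], as presented in [1]. There are $n\ge2$ experts, and $E_t$ is the index of the one in charge of trial $t$. The first index is uniform. At each later trial the index is kept with probability $1-\alpha$ and moves to each other expert with probability $\alpha/(n-1)$. The learner sees only the outcomes $Y_{1..t}=Y_1,\dots,Y_t$ and is charged the log loss.

**Assumption 1.** *Expert $i$ predicts with the same distribution $p_i$ at every trial, and the learner knows $p_1,\dots,p_n$. Given the indices, the outcomes are independent and $Y_t$ has distribution $p_{E_t}$. The unknown $\alpha$ lies in $[0,1-1/n]$.*

This assumption is in force throughout. The outcome space is arbitrary. The range of $\alpha$ is the one in which the Share Update mixes the weights with the uniform vector, as in [8]. Put
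$$\beta=\frac{n\alpha}{n-1}\in[0,1].$$
Each trial after the first is then, independently with probability $\beta$, a *restart*, at which the index is drawn afresh uniformly. We write $P_\beta$ for the law of this stationary process and $P^M_\beta$ for the law of $M$ consecutive outcomes.

FIXED-SHARE with the correct parameter predicts with $P_\beta(\cdot\,|Y_{1..t})$. The cost of tuning at trial $t+1$, for a predictor $Q$, is therefore
$$r_t(Q,\beta)=\mathbb E_\beta\ln\frac{P_\beta(Y_{t+1}|Y_{1..t})}{Q(Y_{t+1}|Y_{1..t})},$$
and its minimax value is
$$R_t(n)=\sup_{p_1,\dots,p_n}\ \inf_Q\ \sup_{\beta\in[0,1]}r_t(Q,\beta).$$
Some stationarity of the experts is needed for this to be small. If they could agree before trial $t$ and have disjoint supports from then on, the cost would be constant.

With the Dirichlet prior, the algorithm of [1] keeps the total cost over $T$ trials below $\frac12\ln T+\ln2$, whatever $n$ is. Related cumulative results appear in [12, 9, 11]. If the $p_i$ have disjoint supports, the shifts are observed and the comparison with a Bernoulli parameter holds at each trial too: the uniform prior gives Laplace's rule, for which $r_t\le 1/t$.

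For hidden shifts, the best bound we know comes from the work of Han, Jiang and Wu [6]. Their inequality (14), applied to the Dirichlet mixture, gives $R_t(n)=O((\ln t+\ln n)/t)$. Extra factors in $t$ are often unavoidable in such problems. The rate is $(\ln\ln t)/t$ for an observed two-state Markov chain with two unknown transition probabilities [4]. It is $(\ln t)/t$ for three states [5], and for hidden Markov models of fixed size with all parameters unknown [6].

We prove that here the term $\ln t$ can be removed and the term $\ln n$ cannot. For all $n\ge2$ and $t\ge1$,
$$\frac1{140}\min\Big\{1,\frac{\ln n}t\Big\}\ \le\ R_t(n)\ \le\ C\min\Big\{1,\frac{\ln n}t\Big\}.\tag{1}$$

Here and below $C$ is an absolute constant whose value may change from line to line, and $D$ is the relative entropy. We write $u$ for the uniform weight vector and $p_v=\sum_iv_ip_i$. Unless stated otherwise, densities and integrals are taken with respect to $p_u$, with $0/0=0$.

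## 2. FIXED $\alpha$

We first bound what FIXED-SHARE loses when its parameter is slightly too large. This depends on how different the experts are, which we measure by
$$\Delta=\max_{i,j}\int\frac{(p_i-p_j)^2}{p_i+p_j}\le2,\qquad s=\frac\Delta{12}\le\frac16 .$$
If $\Delta=0$ there is nothing to learn, so we assume $\Delta>0$.

It takes about $1/s$ trials to tell the two most different experts apart. The model therefore behaves differently for $\beta\ll s$ and for $\beta\gg s$. The coordinate
$$\theta(\beta)=\arctan\sqrt{\beta/s}$$
covers both cases. We need the following strong data processing inequality, of which sharper forms are known [10].

**Lemma 1.** *For weight vectors $v$ and $v'$, with $v'$ positive,*
$$\sum_iv_i\int\frac{(p_i-p_v)^2}{p_v}\le n\Delta\qquad\text{and}\qquad D(p_v\|p_{v'})\le n\Delta\,D(v\|v').$$

*Proof.* We have $\sum_iv_i(p_i-p_v)^2=\sum_{i<j}v_iv_j(p_i-p_j)^2$ and $p_v\ge\min\{v_i,v_j\}(p_i+p_j)$. So the first quantity is at most $\sum_{i<j}(v_i+v_j)\Delta\le n\Delta$.

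Let $z=v-v'$ and $v(\lambda)=v'+\lambda z$. By Taylor's formula,
$$D(v\|v')=\int_0^1(1-\lambda)\sum_i\frac{z_i^2}{v_i(\lambda)}\,d\lambda,\qquad D(p_v\|p_{v'})=\int_0^1(1-\lambda)\int\frac{(\sum_iz_ip_i)^2}{p_{v(\lambda)}}\,d\lambda .$$
Since $\sum_iz_i=0$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_iz_ip_i\Big)^2\le\sum_i\frac{z_i^2}{v_i(\lambda)}\ \sum_iv_i(\lambda)\big(p_i-p_{v(\lambda)}\big)^2 .$$
The second claim now follows from the first. □

**Proposition 1.** *Let $0\le\beta\le\beta'\le1$ with $\beta'>0$, and put $\theta=\theta(\beta)$ and $\theta'=\theta(\beta')$. If $\theta'-\theta\le\pi/6$, then*
$$D(P_\beta^M\|P_{\beta'}^M)\le Cn^3Ms\,(\theta'-\theta)^2 .$$

*Proof.* Suppose first that $\theta'\le\pi/3$, so that $\beta'\le3s\le1/2$. The divergence is at most that between the two laws of the restart sequence, which is at most
$$\frac{M(\beta'-\beta)^2}{\beta'(1-\beta')}\le8M\big(\sqrt{\beta'}-\sqrt\beta\big)^2=8Ms(\tan\theta'-\tan\theta)^2 .$$
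The tangent is $4$-Lipschitz on $[0,\pi/3]$, which settles this case.

Otherwise $\theta\ge\pi/6$, and in particular $\beta>0$. We follow the two copies of FIXED-SHARE with a contraction argument of the kind used by Boyen and Koller [2]. Let $v_t$ and $v_t^m$ be the weights for $\beta$ before and after the Loss Update, so that $v_{t+1}=(1-\beta)v_t^m+\beta u$. Primes denote the weights for $\beta'$, and expectations are under $P_\beta$.

By the chain rule, convexity, the bound $D\le\chi^2$ and Lemma 1,
$$\mathbb ED(v_t^m\|u)=\mathbb ED(v_t\|u)+\mathbb E\sum_iv_{t,i}D(p_i\|p_{v_t})\le(1-\beta)\,\mathbb ED(v^m_{t-1}\|u)+n\Delta,$$
where $v_0^m=u$. Hence $\mathbb ED(v_t^m\|u)\le n\Delta/\beta$ for every $t$.

With $\varepsilon=1-\beta/\beta'$ we can write
$$v_{t+1}=(1-\beta')v_t^m+\beta'\big((1-\varepsilon)u+\varepsilon v_t^m\big).$$
The $\chi^2$ bound and Pinsker's inequality give
$$D\big((1-\varepsilon)u+\varepsilon v^m_t\,\|\,u\big)\le n\varepsilon^2\|v_t^m-u\|_2^2\le\tfrac12n\varepsilon^2\|v_t^m-u\|_1^2\le n\varepsilon^2D(v_t^m\|u).$$
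Let $D_t=\mathbb ED(v_t\|v'_t)$. By the chain rule, $\mathbb ED(v_t^m\|v_t'^m)=D_t-\mathbb ED(p_{v_t}\|p_{v_t'})\le D_t$. Joint convexity of $D$ then yields
$$D_{t+1}\le(1-\beta')D_t+\beta'n^2\varepsilon^2\Delta/\beta .$$
As $D_1=0$, we get $D_t\le n^2\varepsilon^2\Delta/\beta$ for every $t$. By Lemma 1,
$$D(P^M_\beta\|P^M_{\beta'})=\sum_{t=1}^M\mathbb ED(p_{v_t}\|p_{v'_t})\le Mn^3\Delta^2\,\frac{\varepsilon^2}\beta .$$
Finally, $\varepsilon\le2(1-\sqrt{\beta/\beta'})$, so $\varepsilon^2/\beta\le4(\cot\theta-\cot\theta')^2/s$. The cotangent is $4$-Lipschitz on $[\pi/6,\pi/2]$ and $\Delta=12s$, which completes the proof. □

## 3. TUNING $\alpha$

A prior spread over all values of $\theta$ pays the logarithm of the number of distinguishable values. We avoid this by using a first block of $M$ outcomes to decide where the prior should sit. Localizing a prior is a familiar way of removing logarithmic factors (see [3]). The difficulty here is to do it uniformly over the experts and over chains that mix arbitrarily slowly.

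### 3.1. A First Estimate

Let the experts $a$ and $b$ attain the maximum in $\Delta$, and put
$$g=\frac{p_a-p_b}{p_a+p_b},\qquad X_t=\frac{g(Y_t)-\int gp_u}\Delta,\qquad\mu_i=\mathbb E[X_t|E_t=i],\qquad V=\frac1n\sum_i\mu_i^2 .$$
We have $|g|\le1$, $\int g^2p_a\le\Delta$ and $\int(\sqrt{p_i}-\sqrt{p_a})^2\le\Delta$. Since $p_i\le2p_a+2(\sqrt{p_i}-\sqrt{p_a})^2$, it follows that $\int g^2p_i\le4\Delta$ for every $i$. By Cauchy–Schwarz, $|\int g(p_i-p_j)|\le\sqrt8\,\Delta$. Also $\sum_i\mu_i=0$ and $\mu_a-\mu_b=1$. Therefore
$$|\mu_i|\le3,\qquad\frac1{2n}\le V\le9,\qquad\operatorname{Var}(X_t|E_t)\le\frac1s .\tag{2}$$
One step of the chain multiplies every centered function of the index by $1-\beta$. Hence $\mathbb E_\beta X_tX_{t+k}=V(1-\beta)^k$ for $k\ge1$.

Call $L\in\{1,2,4,\dots\}$ a *scale* if $2L\le M$. For a scale $L$, let $K=\lfloor M/(2L)\rfloor$ and cut the first $2LK$ trials into $K$ pairs of adjacent blocks of length $L$. Let $F_k$ be the product of the two block averages of $X$ in the $k$th pair, and define
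$$U_L=\frac1{KV}\sum_{k=1}^KF_k,\qquad c_L(\beta)=\mathbb E_\beta U_L=\frac1{L^2}\sum_{k,l=1}^L(1-\beta)^{L+l-k}.$$
The exponents lie between $1$ and $2L-1$ and have average $L$. The double sum equals $(1-\beta)\big(\sum_{k=0}^{L-1}(1-\beta)^k\big)^2$. Put $I_1=[0,1]$, and $I_L=[0,1/(4L)]$ for $L\ge2$. Then
$$1-\beta L\le c_L(\beta)\le\frac1{(\beta L)^2}\quad\text{on }[0,1],\qquad -c_L'(\beta)\ge L(1-\beta)^{2L-2}\ge\frac L2\quad\text{on }I_L.\tag{3}$$

The estimate is computed in two steps.

1. Let $\hat L$ be the largest scale with $U_L>1/2$, or $1$ if there is none. Put $\tilde L=\max\{1,\hat L/8\}$.
2. Let $\hat\beta$ be the point of $I_{\tilde L}$ at which $c_{\tilde L}$ is closest to $U_{\tilde L}$. Put $\hat\theta=\theta(\hat\beta)$.

If $M=1$ we take $\hat\theta=0$. The estimate can be poor. For example, the chain may never leave an expert whose distribution is $p_u$, and the outcomes then look as if $\beta=1$. The next result shows that failure is likely only when $\theta$ is close to an end of $[0,\pi/2]$.

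**Proposition 2.** *Let $\beta\in[0,1]$, $\theta=\theta(\beta)$ and*
$$d=\sqrt{Ms}\,\min\big\{\theta,\ \tfrac\pi2-\theta,\ |\hat\theta-\theta|\big\}.$$
*Then $P_\beta(d>x)\le Cn^2/x$ for all $x\ge1$.*

*Proof.* Put
$$N=Ms\sin^2\theta\cos^2\theta=\frac{M\beta s^2}{(s+\beta)^2}.$$
Since $\min\{\theta,\frac\pi2-\theta\}\le\frac\pi2\sin\theta\cos\theta$, we always have $d\le2\sqrt N$. The claim is trivial for $x\le4$. So we may assume $x\le2\sqrt N$ and $N\ge4$. Then $\beta>0$ and $4\le N\le\min\{M\beta,\,Ms^2/\beta\}$.

*The variance at one scale.* Let $L$ be a scale with $\beta L\ge1/64$, and let $A$ be the average of $\mu_{E_t}$ over a block of length $L$. By (2), $\mathbb EA^4\le9\,\mathbb EA^2\le18V/(\beta L)$. Given the indices, the two factors of $F_k$ are independent and each has variance at most $1/(sL)$. By Cauchy–Schwarz and stationarity,
$$\mathbb EF_k^2\le\mathbb E\Big(A^2+\frac1{sL}\Big)^2\le C\Big(\frac1{\beta L}+\frac1{s^2L^2}\Big).$$
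Conditioning on the last index of pair $k$ and the first index of pair $k+l$ gives
$$|\operatorname{Cov}(F_k,F_{k+l})|\le(1-\beta)^{2L(l-1)+1}\,\mathbb EF_1^2\le e^{-(l-1)/32}\,\mathbb EF_1^2\qquad(l\ge1).$$
As $K\ge M/(4L)$ and $V\ge1/(2n)$,
$$\operatorname{Var}U_L\le Cn^2\Big(\frac1{M\beta}+\frac1{Ms^2L}\Big)\le Cn^2\Big(\frac1{M\beta}+\frac1{N\beta L}\Big).\tag{4}$$

*The choice of scale.* Let $G$ be the event that $|U_L-c_L(\beta)|<1/4$ at every scale with $\beta L\ge1/64$. There are at most $\log_2(64M\beta)$ such scales, and the sum of $1/(\beta L)$ over them is at most $128$. By Chebyshev's inequality,
$$P_\beta(G^c)\le Cn^2\Big(\frac{\log_2(64M\beta)}{M\beta}+\frac1N\Big)\le\frac{Cn^2}{\sqrt N}.\tag{5}$$
Let $L^*$ be the largest of $1,2,4,\dots$ with $\beta L^*\le1/4$, or $1$ if there is none. It is a scale because $M\beta\ge4$, and $\beta L^*>1/8$.

On $G$, the lower bound on $c_L$ in (3) gives $\hat L\ge L^*$, and the upper bound gives $\hat L\le8L^*$. So $L^*/8\le\tilde L\le L^*$. This leaves at most four values for $\tilde L$, each satisfying $\beta\tilde L>1/64$ and $\beta\in I_{\tilde L}$.

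Now $c_{\tilde L}(\hat\beta)$ is the projection of $U_{\tilde L}$ onto an interval containing $c_{\tilde L}(\beta)$. The derivative bound in (3) therefore gives $|\hat\beta-\beta|\le128\beta\,|U_{\tilde L}-c_{\tilde L}(\beta)|$. Summing (4) over the possible values of $\tilde L$,
$$\mathbb E\big[1_G\,(\hat\beta/\beta-1)^2\big]\le Cn^2/N .\tag{6}$$

*The error in $\theta$.* Suppose that $|\hat\beta/\beta-1|\le x/(4\sqrt N)$. Then $\hat\beta\ge\beta/2$, so $\cos\hat\theta\le\sqrt2\cos\theta$ and
$$|\hat\theta-\theta|\le\frac\pi2|\sin(\hat\theta-\theta)|=\frac\pi2\cos\hat\theta\,\sin\theta\,\Big|\sqrt{\hat\beta/\beta}-1\Big|\le\frac{x\sin\theta\cos\theta}{\sqrt N}=\frac x{\sqrt{Ms}} .$$
Thus (5) and (6) give $P_\beta(d>x)\le Cn^2/\sqrt N+Cn^2/x^2\le Cn^2/x$. □

### 3.2. The Algorithm

Let $J=3\lceil n^2\sqrt{Ms}\,\rceil$ and take the grid
$$\beta_j=\min\Big\{1,\ s\tan^2\frac{j\pi}{2J}\Big\}\quad(1\le j<J),\qquad\beta_J=1 .$$
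We give it a heavy-tailed prior with three centers, one at the estimate and one at each end:
$$\hat w_j\ \propto\sum_{\vartheta\in\{0,\hat\theta,\pi/2\}}\Big(1+\Big|j-\frac{2J\vartheta}\pi\Big|\Big)^{-2}.$$

**Proposition 3.** *For every $\beta\in[0,1]$ there is a non-random index $j$ such that*
$$D(P_\beta^M\|P^M_{\beta_j})+\mathbb E_\beta\ln\frac1{\hat w_j}\le C\ln n .$$

*Proof.* Take $j=\max\{1,\lceil2J\theta/\pi\rceil\}$, where $\theta=\theta(\beta)$. Then $\beta_j\ge\beta$, $\beta_j>0$ and $\theta(\beta_j)-\theta\le\pi/(2J)\le\pi/6$. By Proposition 1 the divergence is at most $Cn^3Ms/J^2\le C$.

The normalizing constant of $\hat w$ is at most $\pi^2$. For the center $\vartheta$ closest to $\theta$,
$$1+\Big|j-\frac{2J\vartheta}\pi\Big|\le2+\frac6\pi\big(n^2\sqrt{Ms}+1\big)|\theta-\vartheta|\le5+2n^2d .$$
Proposition 2 gives $\mathbb E\sqrt d\le1+Cn^2\int_1^\infty y^{-2}dy\le Cn^2$. By Jensen's inequality,
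$$\mathbb E\ln\frac1{\hat w_j}\le\ln\pi^2+4\ln\mathbb E\sqrt{5+2n^2d}\le C\ln n .\qquad\square$$

Let $\mathcal A$ be the following sequential procedure. It uses its first $M$ outcomes only to compute $\hat w$. It then starts from uniform weights and predicts with the Bayesian mixture $\sum_j\hat w_jP_{\beta_j}$. This second phase is the algorithm of [1, Theorem 1] with the prior $\hat w$.

To predict $Y_{t+1}$, set $M=\lceil t/2\rceil$. For $0\le\ell<M$, let $Q_\ell$ be the prediction of $\mathcal A$ after it has been fed the most recent $M+\ell$ outcomes. We output
$$\bar Q=\frac1M\sum_{\ell=0}^{M-1}Q_\ell,$$
which is a convex combination of the experts. Averaging over starting points is the device of [5, 6], and goes back to [13] for independent data.

## 4. BOUNDS

The first three theorems together prove (1).

**Theorem 1.** *Under Assumption 1, for all experts, all $t\ge1$ and all $\beta\in[0,1]$,*
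$$r_t(\bar Q,\beta)\le\frac{C\ln n}t .$$

*Proof.* By convexity, $M\,r_t(\bar Q,\beta)\le\sum_\ell r_t(Q_\ell,\beta)$. In the $\ell$th term, condition the numerator on $E_{t-\ell+1}$ as well. This adds a conditional mutual information, so the term can only increase. By the Markov property, the new numerator depends on the past only through this index and the last $\ell$ outcomes. Shifting time by stationarity, we get
$$r_t(Q_\ell,\beta)\le\mathbb E\ln\frac{P_\beta(Y_{M+\ell+1}|E_{M+1},Y_{M+1..M+\ell})}{\mathcal A(Y_{M+\ell+1}|Y_{1..M+\ell})}.$$
These terms telescope, and
$$M\,r_t(\bar Q,\beta)\le\mathbb E\ln\frac{P_\beta(Y_{M+1..2M}|E_{M+1})}{\sum_j\hat w_jP^M_{\beta_j}(Y_{M+1..2M})},$$
where $\hat w$ is computed from $Y_{1..M}$.

Since $E_{M+1}$ is uniform, the numerator is at most $nP^M_\beta(Y_{M+1..2M})$. In the denominator we keep only the index $j$ of Proposition 3. This index is not random, so the dependence between the two blocks plays no role, and the right-hand side is at most
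$$\ln n+D(P^M_\beta\|P^M_{\beta_j})+\mathbb E\ln\frac1{\hat w_j}\le C\ln n .\qquad\square$$

When $\ln n$ is larger than $t$, revealing an index is too expensive. We reveal the time of a restart instead.

**Theorem 2.** *Under Assumption 1, for all experts and all $t\ge1$ there is a predictor $Q$ with $r_t(Q,\beta)\le5$ for every $\beta\in[0,1]$.*

*Proof.* Let $\xi\in\{0,1\}^t$ record which of the trials $2,\dots,t+1$ are restarts, and let $k$ be their number. Let $W$ be the model in which $\xi$ has probability proportional to $\big[(k+1)(k+2)\binom tk\big]^{-1}$. These numbers sum to less than one, and $P_\beta(\xi)\le\binom tk^{-1}$. By data processing for the $\chi^2$ divergence,
$$\mathbb E_\beta\frac{P_\beta(Y_{1..t+1})}{W(Y_{1..t+1})}\le\mathbb E_\beta(k+1)(k+2)\le(2+\beta t)^2 .\tag{7}$$
For $0\le\ell\le t$, let $W_\ell$ be the prediction of $W$ after it has been fed the last $\ell$ outcomes. We take
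$$Q=\frac1{t+1}\sum_{\ell=0}^t\frac{W_t+W_\ell}2 .$$
Put $Z_\ell=\ln\big(P_\beta(Y_{t+1}|Y_{1..t})/W_\ell(Y_{t+1})\big)$. Let $B_\ell$ be the event that none of the trials $t-\ell+2,\dots,t+1$ is a restart. By convexity,
$$r_t(Q,\beta)\le\ln2+\frac1{t+1}\sum_\ell\mathbb E[Z_t1_{B_\ell}]+\frac1{t+1}\sum_\ell\mathbb E[Z_\ell1_{B_\ell^c}].\tag{8}$$

Since $\mathbb E_\beta[W(Y_{1..t})/P_\beta(Y_{1..t})]\le1$, inequality (7) and Cauchy–Schwarz give $\mathbb Ee^{Z_t/2}\le2+\beta t$. Let $x$ be the average over $\ell$ of $P_\beta(B_\ell)=(1-\beta)^\ell$. Then $0<x\le1$ and $\beta tx\le1$. By Jensen's inequality, the first average in (8) is at most
$$2x\ln\frac{2+\beta t}x\le2x\ln\frac3{x^2}\le\frac{4\sqrt3}e .$$

In $\mathbb E[Z_\ell1_{B^c_\ell}]$, condition the numerator also on the time of the first restart among the trials $t-\ell+2,\dots,t+1$. This can only increase the term, and it makes the outcomes before that restart irrelevant. Let $\tau$ be the first restart among the trials $2,\dots,t+1$, with $\tau=\infty$ if there is none. By stationarity,
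$$\mathbb E[Z_\ell1_{B_\ell^c}]\le\mathbb E\Big[1_{\{\tau\le\ell+1\}}\ln\frac{P_\beta(Y_{\ell+1}|\tau,Y_{1..\ell})}{W(Y_{\ell+1}|Y_{1..\ell})}\Big].$$
Given $\tau$ and $Y_{1..\ell}$, the logarithm has non-negative mean, so the indicator may be dropped. The sum over $\ell$ then telescopes to $I(\tau;Y_{1..t+1})+D(P_\beta^{t+1}\|W)$. As $\tau$ takes at most $t+1$ values, this is at most $3\ln(t+2)$ by (7). Altogether $r_t(Q,\beta)\le\ln2+4\sqrt3/e+\frac32\ln3<5$. □

The lower bound uses only two values of $\beta$. A Bayesian learner who knows these two values pays at most $\ln2$ over all trials, but the experts can make a constant part of that cost arrive at a rate of about $(\ln n)/t$ per trial.

**Theorem 3.** *For all $n\ge2$ and $t\ge1$ there are $n$ experts, on a set of $2^n$ outcomes, such that every predictor $Q$ satisfies*
$$\max_{\beta\in\{0,1\}}r_t(Q,\beta)\ge\frac{1-n^{-1/t}}{88}\ge\frac1{140}\min\Big\{1,\frac{\ln n}t\Big\}.$$

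*Proof.* The outcomes are the subsets of $\{1,\dots,n\}$, and we work with probability mass functions. Put $\delta=1-n^{-1/t}$. Let $\nu$ include each element independently with probability $1-\delta$, and let $p_i$ be $\nu$ conditioned on containing $i$. With
$$S=Y_1\cap\dots\cap Y_t,\qquad\Lambda=\prod_{k=1}^t\frac{|Y_k|}{n(1-\delta)},$$
the identity $(1-\delta)^t=1/n$ gives $P_0^t=|S|\,\nu^t$ and $P_1^t=\Lambda\,\nu^t$.

Let $G=\{|S|=1\}$. Then $\nu^t(G)=(1-1/n)^{n-1}\ge1/e$. Under $p_i$, the variable $|Y|-1$ is binomial with parameters $n-1$ and $1-\delta$, so the mean of $n(1-\delta)/|Y|$ is $1-\delta^n$. Hence
$$\mathbb E_\nu\frac{1_G}\Lambda\le\sum_i\mathbb E_\nu\frac{1_{\{i\in S\}}}\Lambda=(1-\delta^n)^t\le1 .$$
By Cauchy–Schwarz,
$$\sum_G\min\{P_0^t,P_1^t\}=\mathbb E_\nu\big[1_G\min\{1,\Lambda\}\big]\ge\frac{\nu^t(G)^2}{\nu^t(G)+1}\ge\frac1{11}.$$

When $S=\{i\}$, the correct prediction is $p_i$ if $\beta=0$ and $p_u$ if $\beta=1$. The event $i\notin Y_{t+1}$ has probability $0$ under $p_i$ and at least $\delta/2$ under $p_u$. Let $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, which is at most $D(p\|q)$. Every prediction $q$ then satisfies
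$$D(p_i\|q)+D(p_u\|q)\ge\tfrac12H^2(p_i,p_u)\ge\delta/4 .$$
So $r_t(Q,0)+r_t(Q,1)\ge\delta/44$. The last inequality of the theorem follows from $1-e^{-y}\ge(1-1/e)\min\{1,y\}$. □

It remains to see whether the algorithm of [1] attains (1) without modification. The recursive priors of [1] make the shifts exchangeable, so by de Finetti's theorem each comes from a distribution $w$ for $\alpha$ on $[0,1]$. Let $Q_w$ be the Bayesian predictor for $w$. Call $w$ *non-degenerate* if $w((0,1))>0$. A degenerate prior can give probability zero to the observed sequence, and we set that case aside.

**Theorem 4.** *Let $n=2$, let $w$ be non-degenerate, and put*
$$\omega_t=t^{-1/5}+w\big\{\alpha:\ 0<\min\{\alpha,1-\alpha\}<t^{-1/2}\big\},$$
*so that $\omega_t\to0$. For every large $t$ there are two experts on binary outcomes and a $\beta\in[0,1]$, both depending on $t$, such that*
$$r_t(Q_w,\beta)\ge\frac{\ln(1/\omega_t)}{200\,t}.$$
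*In particular, the worst-case cost of $Q_w$ is not $O(1/t)$. For the uniform and the $(\frac12,\frac12)$-Dirichlet priors it is $\Omega((\ln t)/t)$.*

*Proof.* In this proof subscripts refer to $\alpha\in[0,1]$ instead of $\beta$. Put
$$\omega=\omega_t,\qquad\kappa=\tfrac14\ln(1/\omega),\qquad\delta^2=\kappa/t .$$
Then $\kappa\to\infty$ and $\kappa\le\frac1{20}\ln t\le t^{1/20}$. Label the experts and the outcomes by $\pm1$, and let expert $i$ give probability $(1+\delta iy)/2$ to $y$. The true parameter is $\alpha_0=\delta^2$, which is below $1/2$ for large $t$.

Let $m_\alpha=\mathbb E_\alpha[E_{t+1}|Y_{1..t}]$. Let $\Lambda_\alpha$ be the density of $P^t_\alpha$ with respect to the uniform law $P^t_{1/2}$. The correct prediction has mean $\delta m_{\alpha_0}$, and that of $Q_w$ has mean $\delta\hat m$, where
$$\hat m=\frac{\int\Lambda_\alpha m_\alpha\,dw}{\int\Lambda_\alpha\,dw}.$$
We show that under $P_{\alpha_0}$ the quantity $\hat m$ tends to zero while $m_{\alpha_0}$ does not.

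*The values $0<\alpha<1$.* If the current index has conditional mean $m$, the Loss Update turns it into $(m+\delta Y)/(1+\delta mY)$. This has mean $m$ and variance $\delta^2(1-m^2)^2/(1-\delta^2m^2)\le\delta^2$. The Share Update then multiplies it by $1-2\alpha$. So at every trial
$$\mathbb E_\alpha m^2\le\frac{\delta^2}{4\alpha(1-\alpha)},\qquad\text{and hence}\qquad D(P^t_\alpha\|P^t_{1/2})\le\frac{t\delta^4}{4\alpha(1-\alpha)} .$$
If $\min\{\alpha,1-\alpha\}\ge t^{-1/2}$ and $\kappa\ge1$, these bounds and Pinsker's inequality show that $\mathbb E_{1/2}[\Lambda_\alpha|m_\alpha|]$ and $\mathbb E_{1/2}|\Lambda_\alpha-1|$ are both at most $\kappa t^{-1/4}\le\omega$. The other values in $(0,1)$ have prior mass at most $\omega$. Therefore
$$\Gamma=\int_{(0,1)}\big(\Lambda_\alpha|m_\alpha|+|\Lambda_\alpha-1|\big)\,dw\qquad\text{satisfies}\qquad\mathbb E_{1/2}\Gamma\le5\omega .$$
The density $\Lambda_{\alpha_0}$ is a product of $t$ factors $1+\delta mY$ with $|m|\le1$ determined by the past. So $\mathbb E_{1/2}\Lambda_{\alpha_0}^2\le(1+\delta^2)^t\le\omega^{-1/4}$. By Markov's inequality and Cauchy–Schwarz,
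$$P_{\alpha_0}(\Gamma>\sqrt\omega)\le\sqrt5\,\omega^{1/8}\to0 .$$

*The values $0$ and $1$.* Put $S_0=\sum_{k\le t}Y_k$ and $S_1=\sum_{k\le t}(-1)^kY_k$. For $a\in\{0,1\}$ and $\delta\le1/2$,
$$\Lambda_a=(1-\delta^2)^{t/2}\cosh(S_a\operatorname{artanh}\delta)\le\exp\big(-\kappa/2+2\delta|S_a|\big).$$
Under $P_{\alpha_0}$, outcomes at distance $k\ge1$ have covariance $\delta^2(1-2\delta^2)^k$. Hence $\mathbb E_{\alpha_0}(\delta S_a)^2\le2\kappa$, and $\Lambda_a\to0$ in probability. On the event $\Gamma<w((0,1))$ we have
$$|\hat m|\le\frac{\Lambda_0+\Lambda_1+\Gamma}{w((0,1))-\Gamma}.$$
Since $|\hat m|\le1$, it follows that $\mathbb E_{\alpha_0}\hat m^2\to0$.

*The correct prediction.* Let $H$ be the sum of the last $K=\lfloor1/(4\delta^2)\rfloor\le t$ outcomes. Then $\mathbb E_{\alpha_0}[m_{\alpha_0}H]=\mathbb E_{\alpha_0}[E_{t+1}H]\ge\delta K/2$ and $\mathbb E_{\alpha_0}H^2\le K+\delta^2K^2\le5K/4$. By Cauchy–Schwarz, $\mathbb E_{\alpha_0}m_{\alpha_0}^2\ge\delta^2K/5$, which tends to $1/20$. By Pinsker's inequality, the cost at trial $t+1$ is at least
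$$\frac{\delta^2}2\,\mathbb E_{\alpha_0}(m_{\alpha_0}-\hat m)^2\ge\Big(\frac1{40}-o(1)\Big)\frac\kappa t .$$
This proves the bound. For the two named priors, $\omega_t=(1+o(1))\,t^{-1/5}$. □

Under Assumption 1, then, the comparison with a Bernoulli parameter holds trial by trial, up to a constant factor, exactly when the number of experts is bounded. We have not treated $\alpha>1-1/n$, and we do not know whether the factor $\ln n$ is needed when the number of outcomes is bounded.

## REFERENCES

[1] O. Bousquet. A note on parameter tuning for on-line shifting algorithms. Technical report, Max Planck Institute for Biological Cybernetics, 2003.

[2] X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In *Uncertainty in Artificial Intelligence*, 1998.

[3] O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS Lecture Notes–Monograph Series 56, 2007.

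[4] M. Falahatgar, A. Orlitsky, V. Pichapati and A. T. Suresh. Learning Markov distributions: does estimation trump compression? In *IEEE International Symposium on Information Theory*, 2016.

[5] Y. Han, S. Jana and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947, 2021.

[6] Y. Han, T. Jiang and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.

[7] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2):151–178, 1998.

[8] W. M. Koolen and S. de Rooij. Universal codes from switching strategies. arXiv:1311.6536, 2013.

[9] C. Monteleoni and T. Jaakkola. Online learning of non-stationary sequences. In *Advances in Neural Information Processing Systems*, 2003.

[10] O. Ordentlich and Y. Polyanskiy. Strong data processing constant is achieved by binary inputs. *IEEE Transactions on Information Theory*, 68(3), 2022.

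[11] S. de Rooij and T. van Erven. Learning the switching rate by discretising Bernoulli sources online. In *Artificial Intelligence and Statistics*, PMLR 5:432–439, 2009.

[12] P. A. J. Volf and F. M. J. Willems. Switching between two universal source coding algorithms. In *Data Compression Conference*, 1998.

[13] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27(5):1564–1599, 1999.
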